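# Identity Makes Depth Learnable: Recovering Random Residual Networks from Their Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual layer keeps a copy of its input, and this is widely believed to be what makes very deep networks tractable. Hardt and Ma gave a theorem in this direction for linear networks. For non-linear networks with random weights and no skip connections, known algorithms stop at constant or logarithmic depth, and statistical query lower bounds begin just beyond it.

We show that reversible residual ReLU networks face no such barrier. A random network of this kind, with weights of logarithmic bit length, can be recovered *exactly*, in polynomial time, at *every polynomial depth*. The residual branches may have any constant strength, so the network is far from the identity. The algorithm sees only outputs, and its sample size does not grow with the depth. For Gaussian inputs it recovers every layer. For any unknown input distribution that is mildly spread out, it recovers all but the first $O(\log^2 d)$ layers.

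## 1 Introduction

Hardt and Ma [HM17] proved that a linear residual network $(I+A_\ell)\cdots(I+A_1)$ with $\|A_i\|\le\tau<1$ has no spurious critical points. Their argument rests on one observation: the residual branch cannot cancel the identity, so every layer is invertible. They left the non-linear case open. Behind it lies a broader question. Does the identity make a deep non-linear network learnable?

Depth is the obstacle. Even in the linear case, the gradient bound of [HM17] carries the factor $(1-\tau)^{2\ell-2}$. In a random non-linear network with centered activations, correlations between inputs decay exponentially with depth, and this decay underlies the known hardness results [DGKP19, AAK21].

We use invertibility in a different way. If the last layer can be found exactly, then it can be undone exactly, and what remains is a shorter instance of the same problem. We show that the last layer can always be found from the distribution of the outputs, however many layers precede it.

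### 1.1 Our contributions

**Exact recovery at any depth.** We study residual blocks $x+V\,\mathrm{ReLU}(Ux)$ in which $U$ reads one half of the coordinates and $V$ writes to the other half, with the halves alternating. This is the reversible architecture of [DKB15, GRUG17]. The weights are rounded Gaussians and the ReLU is centered. Theorem 2.1 recovers all weights from polynomially many outputs, using a number of arithmetic operations linear in the depth. To our knowledge, this is the first polynomial-time guarantee for learning random ReLU networks of arbitrary polynomial depth from samples, with or without access to the inputs.

**Unknown input distributions.** After $O(\log^2 d)$ layers, the hidden state is regular enough for our algorithm, whatever the spread input distribution was (Proposition 2.2). Thus the mixing that defeats correlation-based methods works in our favor.

**Scope.** The algorithm is not gradient descent, and we do not address the conjecture of [HM17] on critical points. It needs the full output vector to high precision. The hidden width is a large constant multiple of the dimension. The exponents are large, and we have not optimized them.

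### 1.2 Related Work

Daniely, Srebro and Vardi [DSV23] learn random networks of constant depth to error $\varepsilon$ in time $d^{\mathrm{poly}(1/\varepsilon)}$. For random networks without skip connections, [DGKP19, AAK21] prove statistical query lower bounds at depth $\omega(\log d)$. Those bounds concern scalar labels, so they differ from our setting in what is observed as well as in architecture. The algorithm of [CKM21] handles arbitrary weights in time exponential in the network size. Daniely [Dan26] shows that residual networks learn deep hierarchies when labels are supplied at the intermediate levels. For worst-case weights, learning from outputs alone is hard for statistical queries already with one hidden layer [CLL22].

The closest work is that of Arora, Bhaskara, Ge and Ma [ABGM14], who also recover a random generative network layer by layer from its outputs. Their networks are sparse threshold networks whose activity grows from layer to layer, which limits the depth to be at most logarithmic.

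Several of our tools have precedents. Removing the last round of an invertible cipher is a standard idea in cryptanalysis [Mat93]. Tensor methods for one hidden layer appear in [JSA15, ATV21]. Our spectral step adapts the lifting, random contraction and clipping ideas of [HSSS16, MSS16, SS17]. Lemma 2.3 is a quantitative form of the principle that most projections look Gaussian [DF84]. The recursion for angles comes from [PLR+16, DFS16], and centering serves to remove the mean shift discussed in [BDS21]. The kinks of the ReLU are exploited with queries in [RK20].

## 2 Recovering a residual network from its outputs

Fix $\alpha>0$ and integers $k,K$. Put $n=kd$, $\delta=d^{-K}$ and $\sigma(z)=\max(z,0)$. The input is $(h_0,h_1)\in\mathbb R^{2d}$, and
$$h_{j+1}=h_{j-1}+\alpha V_j\Big(\sigma(U_jh_j)-\frac{|h_j|}{\sqrt{2\pi d}}\,\mathbf 1\Big),\qquad j=1,\dots,\ell. \tag{2.1}$$
The output is $(h_\ell,h_{\ell+1})$. The entries of $U_j\in\mathbb R^{n\times d}$ and $V_j\in\mathbb R^{d\times n}$ are drawn independently from $N(0,1/d)$ and $N(0,1/n)$ respectively, and rounded to $\delta\mathbb Z$. The subtracted term is the mean of a ReLU over a Gaussian row. A *neuron* is a pair $(u_i,v_i)$ consisting of a row of $U_j$ and the matching column of $V_j$.

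A quantity is *negligible* if it is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. Inputs are independent of the weights, and primes refer to an independent second input. The input distribution is *spread* if, w.o.p.,
$$\tfrac12\le |h_0|/|h_1|\le 2\qquad\text{and}\qquad |\langle h_t,h_t'\rangle|\le\tfrac12|h_t||h_t'|\quad(t=0,1).$$
Let $L=\lceil\log^2d\rceil$.

**Theorem 2.1.** *There is an absolute constant $k_0$ with the following property. Fix $\alpha>0$, $k\ge k_0$, $K\ge50$ and $A>0$, and let $\ell\le d^A$. There is an algorithm that takes $d^{O(K)}$ independent outputs of (2.1), performs $\ell\cdot d^{O(K)}$ arithmetic operations, and w.o.p. returns the exact set of neurons of*

1. *every layer, if the input is $N(0,I_{2d})$;*
2. *every layer $j>2L$, if the input distribution is spread.*

*The exponents do not depend on $A$. The algorithm knows $\alpha,k,K,\ell$. It is given neither the inputs nor their distribution.*

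In case 1 the algorithm finds the network itself, so it also solves the supervised problem with zero error. Each block and its inverse are positively homogeneous and w.o.p. $O(1)$-Lipschitz. It therefore suffices to know the outputs to $O(\ell+K\log d)$ bits of relative precision.

We analyze one layer at a time. Let $r_j=|h_j|/\sqrt d$ and $(a_j,b_j,y_j)=(h_{j-1},h_j,h_{j+1})/r_j$. Dropping the index $j$, we have
$$y=a+\alpha\sum_{i=1}^n v_i\,\varphi(u_i\cdot b),\qquad |b|^2=d,\qquad \varphi(z)=\sigma(z)-\tfrac1{\sqrt{2\pi}}. \tag{2.2}$$
Once the later layers have been undone, we observe $b$ and $y$. The unobserved term $a$ is as large as the signal and depends on $b$ in a complicated way. What we will use is that $X_j=(a_j,b_j)$ does not depend on the weights of layer $j$.

**Conventions.** We write $Y\prec B$, or $Y=O_\prec(B)$, if for every fixed $\epsilon>0$ we have $|Y|\le d^\epsilon B$ w.o.p. Constants $c,C$ may depend on $\alpha,k,K$. The symbol $\mathbb E$ without a subscript averages over inputs, with the weights fixed.

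At layer $j$ we discard the inputs for which $|X_t|>d$ for some $t\le j$. By Section A they have negligible probability, so w.o.p. the sample contains none. All our integrands are then polynomially bounded, and negligible sets of inputs can be ignored.

Rounding the weights of one layer moves the vectors in (2.2) by at most $d^2\delta$. This is far below the error allowed in our estimates, except in Lemmas 3.2 and 3.3, where we track it explicitly. Elsewhere we treat the weights of the current layer as Gaussian.

Let $\Sigma=\mathbb E\,bb^\top$, and let $\mathcal W(\Sigma)$ be the fourth moment tensor of $N(0,\Sigma)$.

**Proposition 2.2.** *The following hold for all $j\ge1$ if the input is Gaussian, and for all $j\ge 2L$ if it is spread.*

- *(a) $\langle b,b'\rangle\prec\sqrt d$.*
- *(b) For every fixed $p$, $\ \sup_{|e|=1}\mathbb E|\langle e,(a,b,y)\rangle|^p\prec1$.*
- *(c) $\Sigma\succeq cI$ w.o.p.*
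- *(d) $\|\mathbb E X_j^{\otimes3}\|_F\prec d^{1/2}$ and $\|\mathbb E\,b^{\otimes4}-\mathcal W(\Sigma)\|_F\prec d^{3/4}$.*

The proof is in Section A. These bounds do not deteriorate with $j$.

Our main tool says that a fresh neuron is almost uncorrelated with everything computed before it. The *rank* of a function $\psi\in L^2(N(0,1))$ is the lowest degree in its expansion in the Hermite polynomials $H_m$.

**Lemma 2.3.** *Let $(b,X)$ be a function of the input, with $|b|^2=d$ and with $X$ a vector of polynomially bounded norm. Suppose that $\langle b,b'\rangle\prec\sqrt d$ and $\langle X,X'\rangle\prec B^2$, where $B\ge1$. Let $u_1,\dots,u_r\sim N(0,I/d)$ be independent of each other and of this function. Let $\psi_s$ have norm $O(1)$ and rank at least $m_s$, where $r$ and the $m_s$ are fixed. Then*
$$\Big|\mathbb E\Big[X\prod_{s}\psi_s(u_s\cdot b)\Big]\Big|\prec B\,d^{-(m_1+\dots+m_r)/4}.$$

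*Proof.* Expand each $\psi_s$ in Hermite polynomials, and let $c=\langle b,b'\rangle/d$. By (T1) in Section C, any part of the expansion with total degree at least $m$ has mean square, over the $u_s$, at most
$$C\,\mathbb E\big[|c|^m|\langle X,X'\rangle|\big]\prec B^2d^{-m/2}.$$
Apply hypercontractivity to the part of degree at most $m_0$, and Markov's inequality to the rest. The constant $m_0$ is arbitrary, so the claim follows. ∎

We will often write $\varphi(z)=z/2+\varphi_e(z)$. The function $\varphi_e$ is even and has rank 2.

## 3 Finding the last layer

Fix a layer $j$ covered by Theorem 2.1. Suppose that we have samples of $(b,y)$, and let $\bar u_i=u_i/|u_i|$.

Each expectation used by the algorithm has an integrand that is bounded by $d^{O(K)}$. Some depend on a unit vector $w$, and these are $d^{O(K)}$-Lipschitz in $w$. By Hoeffding's inequality and a net, $d^{O(K)}$ samples estimate them all to within $d^{-10K}$, uniformly in $w$. This error is absorbed by the bounds below, so we work with exact expectations.

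The first step finds every neuron approximately. It may also return other directions, such as traces of earlier layers.

**Lemma 3.1.** *In polynomial time we can compute a list of unit vectors such that, w.o.p., every $\bar u_i$ is within $d^{-1/10}$ of a member of the list, up to sign.*

The second step makes an approximation exact.

**Lemma 3.2.** *There is a polynomial-time procedure with the following property, w.o.p. For every $i$, given any unit vector $w$ within $d^{-1/10}$ of $\pm\bar u_i$, it returns $(u_i,v_i)$ exactly.*

The third step separates true neurons from false ones. A neuron of the last layer has a sharp kink along a hyperplane in $b$. Any older kink has been blurred by layer $j-1$. To detect the difference, put
$$\omega=d^{10},\qquad \Theta(w)=\big|\mathbb E[y\,e^{\mathrm i\omega\, w\cdot b}]\big|.$$

**Lemma 3.3.** *W.o.p., $\Theta(\bar u_i)\ge c\,\omega^{-2}$ for all $i$, while $\Theta(w)\le\omega^{-2}/d$ for every unit vector $w$ at distance at least $d^{-1/4}$ from all the $\pm\bar u_i$.*

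Lemmas 3.1 and 3.3 are proved in Section B.

*Proof of Theorem 2.1.* Run the procedure of Lemma 3.2 on each member of the list. Keep the resulting directions $w$ with $\Theta(w)\ge\omega^{-2}/\sqrt d$. Every $\bar u_i$ is kept, and every kept direction is within $d^{-1/4}$ of some $\pm\bar u_i$. Running the procedure again on the kept directions and deleting duplicates therefore gives exactly the neurons of layer $j$.

Now solve (2.1) for $h_{j-1}$ in every sample, and continue with layer $j-1$. As long as no error has occurred, the data are the true hidden states of the original independent inputs. So the same sample serves for every layer, and a union bound over $j$ finishes the proof. ∎

*Proof of Lemma 3.2.* Drop the index $i$. Let $\tilde u$ be the Gaussian vector that was rounded to $u$, and let $z=\tilde u\cdot b$. Write
$$y=f+\alpha v\,\sigma(u\cdot b).$$
The function $f$ is independent of $\tilde u$. It satisfies the moment bounds (b), because $y$ and $b$ do. Put $R=20K$ and $\eta=(d\delta)^4$.

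*High-degree tests remove $f$.* For a fixed polynomial $\psi$ of rank at least $R$, we claim that, uniformly over unit vectors $w$,
$$\big\|\mathbb E[f\otimes(1,b)\,\psi(w\cdot b)]\big\|_{\rm op}\prec|w-\bar u|^4+\eta. \tag{3.1}$$
Expand in $w$ around $\tilde u/|\tilde u|$ to third order. The remainder obeys (3.1) by (b) and Hölder's inequality.

Each Taylor coefficient has the form $\mathbb E[Xg(z/|\tilde u|)]$. Here $|X|\le Cd^3$, $X$ is independent of $\tilde u$, and $g$ is a polynomial of rank at least $R-3$. We have
$$g(z/|\tilde u|)=\sum_m(|\tilde u|^{-1}-1)^m\,z^mg^{(m)}(z)/m!.$$
The $m$-th prefactor is $O_\prec(d^{-m/2})$, and $z^mg^{(m)}$ has rank at least $R-3-2m$. By Lemma 2.3, the coefficient is $O_\prec(d^{3-(R-3)/4})$, which is less than $\eta$. This proves (3.1).

*Estimating $v$.* Let $\epsilon_w=\min_\pm|w\pm\bar u|\le d^{-1/10}$, and set
$$\hat v=\frac{\mathbb E[y\,H_R(w\cdot b)]}{\mathbb E[\sigma(w\cdot b)H_R(w\cdot b)]}.$$
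By Lemma 2.3 and (b), the denominator is within $O_\prec(d^{-1/10})$ of its Gaussian value. That value is non-zero because $R$ is even. The same holds for $\mathbb E[\sigma(\bar u\cdot b)H_R(w\cdot b)]$. So (3.1) gives $\hat v=\alpha v+O_\prec(d^{-1/10})$ for either sign. If $w$ is close to $+\bar u$, the two expectations differ by $O_\prec(\epsilon_w)$, and hence
$$\hat v=\alpha|u|v+O_\prec(\epsilon_w+\eta). \tag{3.2}$$

*Fixing the sign.* Let $P=\mathbb E[yb^\top]\Sigma^{-1}$. Lemma 2.3 gives $|\mathbb E[\varphi_e(u\cdot b)b]|\prec d^{-1/4}$. Therefore
$$P=P^\circ+\tfrac\alpha2vu^\top+O_\prec(d^{-1/4}),$$
where $P^\circ$ is independent of $(u,v)$ and has operator norm $O_\prec(1)$. It follows that $v^\top Pu=\alpha/(2k)+o(1)$. Replace $w$ by $-w$ if $\hat v^\top Pw<0$. Now $w$ is close to $+\bar u$.

*Improving $w$.* Choose $\psi$ in the span of $H_R,H_{R+1},H_{R+3}$ so that $1_{z>0}\psi(z)-1$ has rank at least 3. To see that this is possible, let $Z$ be standard normal. Integration by parts gives
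$$\mathbb E_Z[1_{Z>0}Z^sH_m(Z)]=s!\,H_{m-s-1}(0)/\sqrt{2\pi}\qquad(s=0,1,2).$$
The equation for $s=1$ involves only $H_R$. The other two form a non-singular system, since $H_{m-1}(0)/H_{m-3}(0)=-(m-2)$ for odd $m$.

Lemma 2.3 with $X=bb^\top$ now gives
$$\mathbb E[1_{z>0}\psi(z)\,bb^\top]=\Sigma+O_\prec(d^{-1/4}). \tag{3.3}$$
Update $w$ to the normalization of
$$w+\Sigma^{-1}\,\mathbb E\Big[\Big(\frac{\hat v\cdot y}{|\hat v|^2}-\sigma(w\cdot b)\Big)\psi(w\cdot b)\,b\Big]. \tag{3.4}$$
By (3.2),
$$\hat v\cdot y/|\hat v|^2=\hat v\cdot f/|\hat v|^2+\sigma(w^*\cdot b),$$
where $w^*$ is a positive multiple of $\bar u$ and $\Delta=w^*-w$ has norm $O_\prec(\epsilon_w+\eta)$. The contribution of $f$ is bounded by (3.1).

Outside the set $\{|z|\le d^{-1/20}\}$ and a negligible set, (b) gives
$$\sigma(w^*\cdot b)-\sigma(w\cdot b)=1_{z>0}\,\Delta\cdot b.$$
The first set has probability $O_\prec(d^{-1/20})$, by Lemma 2.3 applied to its centered indicator. Also, $\psi(w\cdot b)-\psi(z)$ is $O_\prec(d^{-1/10})$ in every $L^p$. By Hölder's inequality and (3.3), the vector (3.4) equals
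$$w^*+O_\prec(d^{-1/40}\epsilon_w+\eta).$$
All these bounds are uniform in $w$. After $O(K)$ updates, with $\hat v$ recomputed each time, we have $\epsilon_w\prec\eta$.

*Rounding.* Now $\hat vw^\top/\alpha=vu^\top+O_\prec(\eta)$, and $\eta$ is far below $\delta^2$. Rounding to $\delta^2\mathbb Z$ gives $vu^\top$ exactly.

The entries of $u/\delta$ have no common divisor w.o.p. Indeed, each integer between $2$ and $d/\delta$ divides all of them with probability at most $0.6^d$. So $vu^\top$ determines $u$ up to sign, $w$ determines the sign, and $v$ follows. ∎

## 4 Conclusion

For random reversible residual networks, depth costs only a linear factor in arithmetic operations. The identity exposes the input of the last residual branch, and it lets us remove that branch once we have found it.

Two questions remain. The first is whether the same holds for dense invertible blocks $x+V\sigma(Ux)$, where the input of the branch is hidden. The second is whether a polynomially small amount of output noise, which is amplified by repeated inversion, makes very deep networks hard to learn.

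## A Missing Proofs in Section 2

This section proves Proposition 2.2. We show that the hidden state is essentially a bounded linear combination of the last $L$ layers of activations, and that these activations have nearly Gaussian moments.

### A.1 Norms and angles

Let $\hat\varphi(c)=\mathbb E_Z[\varphi(Z)\varphi(Z')]$, where $Z,Z'$ are standard normals with correlation $c$. Let $s^2=\hat\varphi(1)=\frac12-\frac1{2\pi}$. By (T1),
$$|\hat\varphi(c)|\le \tfrac14|c|+(s^2-\tfrac14)c^2\le0.9\,s^2|c|\qquad\text{for }|c|\le0.6.$$
Put $\rho_j=r_{j+1}/r_j$ and $c_j=\langle b_j,b_j'\rangle/d$. Condition on the two inputs and on the earlier layers. Concentration over $U_j$ and $V_j$ in (2.2) gives
$$\rho_j^2=\rho_{j-1}^{-2}+\alpha^2s^2+O_\prec(d^{-1/2}),$$
$$c_{j+1}=\frac{c_{j-1}}{\rho_{j-1}\rho_{j-1}'\rho_j\rho_j'}+\frac{\alpha^2\hat\varphi(c_j)}{\rho_j\rho_j'}+O_\prec(d^{-1/2}).$$

The first recursion keeps $\rho_j$ in a fixed compact subset of $(0,\infty)$. On that set it is a strict contraction in the variable $\log\rho$.

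In the second recursion, let $\pi_j=\alpha^2s^2/(\rho_j\rho_j')$, which is bounded below. By the first recursion and Cauchy–Schwarz, the coefficient of $c_{j-1}$ is at most $1-\pi_j+O_\prec(d^{-1/2})$. Hence
$$|c_{j+1}|\le(1-\pi_j/10)\max(|c_{j-1}|,|c_j|)+O_\prec(d^{-1/2}).$$

Define $\lambda_0=1$ and $\lambda_j^2=\lambda_{j-1}^{-2}+\alpha^2s^2$. Since $e^{-cL}$ is negligible, we obtain
$$\rho_j=\lambda_j+O_\prec(d^{-1/2}),\qquad c_j\prec d^{-1/2}. \tag{A.1}$$
This holds for all $j$ in the Gaussian case, and for $j\ge L$ in the spread case. It proves (a).

Let $\zeta_j=\varphi_e(U_jb_j)\in\mathbb R^n$. For the same $j$, Bernstein's inequality and (A.1) give $\langle\zeta_j,\zeta_j'\rangle\prec\sqrt d$.

### A.2 Unrolling the recursion

We have
$$X_{j+1}=\frac{\lambda_j}{\rho_j}(M_jX_j+B_j\zeta_j),$$
where
$$M_j(a,b)=\frac{(b,\ a+\frac\alpha2V_jU_jb)}{\lambda_j},\qquad B_j\zeta=\frac{(0,\ \alpha V_j\zeta)}{\lambda_j}.$$

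**Claim A.1.** *W.o.p., every product of $t\le L$ consecutive matrices $M_j$ has norm at most $Ce^{-ct}$.*

*Proof.* Relabel the layers as $1,\dots,t$. Fix a unit vector $(p_0,p_1)$, and let $p_{m+1}=p_{m-1}+\frac\alpha2V_mU_mp_m$. Let $\epsilon_m\ge0$ be minimal such that
$$|p_{m+1}|^2\le e^{\epsilon_m}\big(|p_{m-1}|^2+\tfrac{\alpha^2}4|p_m|^2\big).$$
Given the past, Gaussian concentration yields $\Pr(\epsilon_m>x)\le Ce^{-cdx^2}$ for all $x>0$. Thus $e^{cd\epsilon_m^2/2}$ has bounded conditional mean.

For a large constant $C'$, it follows that $\sum_m\epsilon_m^2\le C'$, except with probability $C^te^{-10d}$. By a union bound, this holds w.o.p. on a $\frac12$-net of unit vectors. In that case $\sum_m\epsilon_m\le\sqrt{C't}$.

Let $g(x)$ be the positive root of $g^2=1+xg$. It is increasing in $x$. We have shown that
$$|(p_t,p_{t+1})|^2\le Ce^{\sqrt{C't}}g(\alpha^2/4)^t.$$
On the other hand, $\lambda_j^2=q_{j+1}/q_j$ for the sequence given by $q_0=q_1=1$ and $q_{j+1}=q_{j-1}+\alpha^2s^2q_j$. So the product of $t$ consecutive $\lambda_j^2$ is at least $c\,g(\alpha^2s^2)^t$. The claim follows because $s^2>\frac14$. ∎

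Unrolling $L$ steps therefore gives, w.o.p. and up to a negligible vector,
$$X_j=\sum_{t=j-L}^{j-1}\theta_tA_t\zeta_t. \tag{A.2}$$
The matrices $A_t$ depend only on the weights and have norm $O(1)$. The scalars $\theta_t$ depend on the input and equal $1+O_\prec(d^{-1/2})$. For Gaussian inputs and $j\le L$, the sum starts at $t=0$ instead, with $\zeta_0=(h_0,h_1)$.

### A.3 Moments

*Proof of (b).* By (A.2) and the identity $y=a+\frac\alpha2VUb+\alpha V\zeta_j$, it is enough to show that $\mathbb E(q\cdot\zeta_t)^p\prec1$ for even $p$, uniformly over unit vectors $q$.

Expand the power, and group the terms according to which indices coincide. Suppose that $m$ indices occur exactly once. By Lemma 2.3, each such expectation is $O_\prec(d^{-m/2})$. Summing $|q_i|$ over these indices costs at most $n^{m/2}$. Summing over an index of multiplicity $m'\ge2$ costs $\sum_i|q_i|^{m'}\le1$. The total is $O_\prec(1)$. ∎

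Let $\tau^2=\mathbb E_Z\varphi_e(Z)^2$. Let $g_t\sim N(0,\tau^2I_n)$ for $t\ge1$, and $g_0\sim N(0,I_{2d})$, all independent.

**Claim A.2.** *For $r\le4$ and indices $t_1,\dots,t_r$ occurring in (A.2),*
$$\big\|\mathbb E[\zeta_{t_1}\otimes\dots\otimes\zeta_{t_r}]-\mathbb E_g[g_{t_1}\otimes\dots\otimes g_{t_r}]\big\|_F^2\prec d^{(r-1)/2}.$$

*Proof.* We use induction on $r$. Let $t$ be the largest index; the case $t=0$ is trivial. Suppose that $t$ occurs $p$ times, and let $Y$ be the tensor product of the other factors. Then $Y$ is independent of $U_t$, and $\langle Y,Y'\rangle\prec d^{(r-p)/2}$.

Partition the $p$ positions according to which neuron indices coincide. A part of size $m$ carries the function $\varphi_e^m$. Split this function into its Gaussian mean and a remainder, which is even and so has rank at least 2.

Apply Lemma 2.3 and sum over the neuron indices. In the squared Frobenius norm, $Y$ contributes a factor $d^{(r-p)/2}$. Each mean contributes $O(n)$, and each remainder contributes $O(n/d)=O(1)$. The mean is zero when $m=1$.

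So a part of size $m$ contributes $O(d^{(m-1)/2})$, with one exception: the mean of a part of size 2 contributes $O(d)$. Every term is therefore within the claimed error, unless all its parts are pairs replaced by their means. Those terms give the Wick pairings of $g_t$, with distinct indices, tensored with $\mathbb EY$.

Allowing the two pairs to share an index when $p=4$ adds a tensor of squared norm $O(d)$. Replacing $\mathbb EY$ by its Gaussian value adds an error of squared norm $O_\prec(d^{p/2}d^{(r-p-1)/2})$, by induction. ∎

*Proof of (d).* Insert (A.2) into $\mathbb EX_j^{\otimes r}$. Since $\|\mathbb EY\|^2=\mathbb E\langle Y,Y'\rangle$ for any tensor $Y$, replacing the $\theta_t$ by 1 causes an error of squared norm $O_\prec(d^{-1}d^{r/2})$.

By Claim A.2, $\mathbb EX_j^{\otimes r}$ is then within $O_\prec(d^{(r-1)/4})$ of the $r$-th moment of the centered Gaussian vector $\sum_tA_tg_t$. The covariance of this vector has operator norm $O_\prec(1)$. The case $r=3$ gives the first bound in (d). The cases $r=2$ and $r=4$ together give the second. ∎

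*Proof of (c).* For Gaussian inputs and $j=1$ we have $\Sigma=I$. Otherwise, let $S$ be the second moment matrix of the residual of $\zeta_{j-1}$ after linear regression on $X_{j-1}$.

By Claim A.2, all but $o(d)$ eigenvalues of $\mathbb E\zeta_{j-1}\zeta_{j-1}^\top$ exceed $\tau^2/2$. The regression subtracts a matrix of rank at most $2d$. So $S$ has at least $n-3d$ eigenvalues above $\tau^2/2$.

The matrix $S$ is independent of $V_{j-1}$, so (T3) gives $V_{j-1}SV_{j-1}^\top\succeq cI$. Finally, $\mathbb Ey_{j-1}y_{j-1}^\top\succeq\alpha^2V_{j-1}SV_{j-1}^\top$, and $b_j=y_{j-1}/\rho_{j-1}$ with $\rho_{j-1}$ bounded. ∎

## B Missing Proofs in Section 3

### B.1 Proof of Lemma 3.1

Put $\epsilon=d^{-1/8}$. Let $\Pi$ be the orthogonal projection of $d\times d$ matrices onto the orthogonal complement of the matrix $\Sigma$. With $P=\mathbb E[yb^\top]\Sigma^{-1}$ as before, define
$$T=\mathbb E\big[(y-Pb)\otimes\Pi(bb^\top)\big].$$
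Fix a neuron $(u,v)$. Let $p=\Sigma u$ and $\gamma=\alpha/\sqrt{2\pi}$.

**Claim B.1.** *We have $T=T^\circ+\gamma\,v\otimes p\otimes p+E$, where $T^\circ$ is independent of $(u,v)$, $\|T^\circ\|_F\prec\sqrt d$, and $\|E\|_F\prec\epsilon$.*

*Proof.* Regression removes the linear part of $\varphi$. So the neuron contributes $\alpha v\otimes\Pi(H)$ to $T$, where
$$H=\mathbb E[(\varphi_e(u\cdot b)-\beta\cdot b)\,bb^\top],\qquad \beta=\Sigma^{-1}\mathbb E[\varphi_e(u\cdot b)\,b].$$
Let $Q=uu^\top-I/d$. Then
$$\varphi_e(u\cdot b)=\frac{b^\top Qb}{2\sqrt{2\pi}}+\varphi_4(u\cdot b),$$
where $\varphi_4$ has rank 4. By Lemma 2.3, $\varphi_4$ contributes $O_\prec(d^{-1/2})$ to both $\beta$ and $\mathbb E[\varphi_e(u\cdot b)bb^\top]$.

By hypercontractivity, a linear map that is independent of $u$ and has Frobenius norm $F$ sends $Q$ to a vector of norm $O_\prec(F/d)$. So (d) gives $|\beta|\prec d^{-1/2}$ and, in Frobenius norm,
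$$\mathbb E[(b^\top Qb)\,bb^\top]=2\Sigma Q\Sigma+\langle\Sigma,Q\rangle\Sigma+O_\prec(d^{-1/4}).$$
Part (d) also shows that $\mathrm{Var}(b^\top Db)\prec d^{3/4}\|D\|_F^2$ for all symmetric $D$. Hence $\|\mathbb E[(\beta\cdot b)(bb^\top-\Sigma)]\|_F\prec\epsilon$.

The projection $\Pi$ kills multiples of $\Sigma$, and $\Pi(\Sigma Q\Sigma)=pp^\top+O_\prec(d^{-1/2})$. Thus $\alpha\Pi(H)=\gamma pp^\top+O_\prec(\epsilon)$.

Let $T^\circ$ collect the contributions of $a$ and of the other neurons. The first is $O_\prec(\sqrt d)$ by (b), (c) and (d). The second is $O_\prec(\sqrt d)$ because $\|V\|=O(1)$ and each $\|\Pi(H)\|_F\prec1$. ∎

The background $T^\circ$ is otherwise arbitrary, so we first damp its large directions. For $m=1,2$, let $T_{(m)}$ be the $d\times d^2$ flattening of $T$ along mode $m$. Define
$$W_m=(I+T_{(m)}T_{(m)}^\top)^{-1/2},\qquad \tilde T=T(W_1\,\cdot,W_2\,\cdot,W_2\,\cdot).$$
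All flattenings of $\tilde T$ have operator norm at most 1. Let $v_*$ and $p_*$ be the normalizations of $W_1v$ and $W_2p$, and let $\theta=\gamma|W_1v||W_2p|^2$.

**Claim B.2.** *We have $\theta\prec1$ and $1/\theta\prec1$. In operator norm,*
$$\tilde T(v_*,\cdot,\cdot)=\theta p_*p_*^\top+O_\prec(\epsilon),\qquad \tilde T(\cdot,\cdot,p_*)=\theta v_*p_*^\top+O_\prec(\epsilon).$$
*Moreover, $T(W_1v_*,W_2p_*,\cdot)=\gamma|W_1v||W_2p|\,p+O_\prec(\epsilon)$.*

*Proof.* Define $W_m^\circ$ and $\tilde T^\circ$ from $T^\circ$ in the same way. Fix $m$ and drop it from the notation. The flattening has the form $A=A^\circ+st^\top+O_\prec(\epsilon)$, where $(s,t)$ is $(v,\gamma p\otimes p)$ or $(p,\gamma v\otimes p)$.

The matrix $W^\circ A^\circ$ has $d$ rows, has norm at most 1, and is independent of $t$. The vector $t$ has mean $O_\prec(d^{-1/2})$ and covariance $O_\prec(d^{-2})$. By hypercontractivity, $|W^\circ A^\circ t|\prec d^{-1/2}$. Hence
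$$W^\circ(I+AA^\top)W^\circ=I+|t|^2(W^\circ s)(W^\circ s)^\top+O_\prec(\epsilon).$$
Inverting this identity gives
$$W^2s=W^\circ\big(\kappa W^\circ s+O_\prec(\epsilon)\big),\qquad \|(W^\circ)^{-1}W\|\le2, \tag{B.1}$$
where $\kappa=(1+|t|^2|W^\circ s|^2)^{-1}$.

By Jensen's inequality, $\mathrm{tr}(W^\circ)^2\ge d/(1+\|T^\circ\|_F^2/d)$. The vector $s$ is Gaussian, independent of $W^\circ$, and has covariance at least $cI/d$. So $1/|W^\circ s|\prec1$, and (B.1) gives $1/|Ws|\prec1$. The bounds on $\theta$ follow.

In each of the three contractions, the rank-one term of $T$ gives the stated main term, and $E$ gives $O_\prec(\epsilon)$. By (B.1), the contributions of $T^\circ$ are bounded, up to factors $O_\prec(1)$ and errors $O_\prec(\epsilon)$, by the norms of
$$\tilde T^\circ(W_1^\circ v,\cdot,\cdot),\qquad \tilde T^\circ(\cdot,\cdot,W_2^\circ p),\qquad T^\circ\big((W_1^\circ)^2v,(W_2^\circ)^2p,\cdot\big).$$
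The first two are Gaussian matrix series with variance $O_\prec(1/d)$, so they are $O_\prec(d^{-1/2})$ by (T2). The third is $O_\prec(\|T^\circ\|_F/d)=O_\prec(d^{-1/2})$. ∎

*Proof of Lemma 3.1.* We try all values of $\theta$ on a geometric grid in $[1/d,d]$ with ratio $1+1/d$. We may therefore assume that we have the correct one, and we rescale $\tilde T$ so that $\theta=1$.

Let $T_l=\tilde T(e_l,\cdot,\cdot)$. For a symmetric matrix $g$, define
$$G(g)_{lm}=\mathrm{tr}(T_l\,g\,T_m),\qquad M(g)=\sum_{l,m}G(g)_{lm}\,T_l\otimes T_m.$$
Both are symmetric matrices that depend linearly on $g$. For any matrix $G$, a factorization into block matrices gives
$$\Big\|\sum_{l,m}G_{lm}T_l\otimes T_m\Big\|\le\|G\|\,\Big\|\sum_lT_l^2\Big\|\prec\|G\|. \tag{B.2}$$

Let $g$ be a standard Gaussian in the space of symmetric matrices. For a unit vector $e$,
$$\mathbb E_g|G(g)e|^2\le\sum_l\|T_l\,\tilde T(e,\cdot,\cdot)\|_F^2\prec1.$$
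So (T2) and (B.2) give $\|G(g)\|\prec1$ and $\|M(g)\|\prec1$.

Let $x=p_*\otimes p_*$, which we view both as a matrix and as a unit vector. Let $Y=\tilde T(\cdot,\cdot,p_*)$. Then $G(x)=YY^\top=v_*v_*^\top+O_\prec(\epsilon)$. By (B.2) and Claim B.2,
$$M(x)=xx^\top+O_\prec(\epsilon). \tag{B.3}$$
The two matrix errors in Claim B.2 have operator norm $O_\prec(\epsilon)$ and Frobenius norm $O_\prec(1)$. It follows that
$$M(g)x=Y^\top G(g)Y=(v_*^\top G(g)v_*)\,x+O_\prec(\epsilon).$$
It also follows that $v_*^\top G(g)v_*=\langle g,\tilde T(v_*,\cdot,\cdot)^2\rangle=\langle g,x\rangle+O_\prec(\epsilon)$. Therefore
$$M(g)x=\langle g,x\rangle x+O_\prec(\epsilon). \tag{B.4}$$

Set $S=I+\mathbb E_gM(g)^2$ and $N(g)=S^{-1/2}M(g)S^{-1/2}$. Then $\mathbb E_gN(g)^2\preceq I$. By (B.4) and (B.3),
$$Sx=x+M(x)x+O_\prec(\epsilon)=2x+O_\prec(\epsilon),$$
so $S^{-1/2}x=x/\sqrt2+O_\prec(\epsilon)$. Write $g=tx+g'$ with $g'\perp x$. We obtain
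$$N(g)=\tfrac t2xx^\top+N(g')+O_\prec(\epsilon),\qquad N(g')x=O_\prec(\epsilon).$$

By (T2), $\|N(g')\|\le3\sqrt{\log d}$ with probability at least $\frac12$. Independently, $t\ge8\sqrt{\log d}$ with probability at least $d^{-33}$. When both events occur, the top eigenvector of $N(g)$ is $\pm x+O_\prec(\epsilon)$. Among $d^{34}$ independent trials, this happens for every neuron w.o.p.

Reshaping the eigenvector as a matrix yields $\pm p_*$, and then $\tilde T(\cdot,p_*,p_*)$ yields $v_*$, both to within $O_\prec(\epsilon)$. The trilinear form $T(W_1\,\cdot,W_2\,\cdot,\cdot)$ has norm at most 1. So the last part of Claim B.2 yields the direction of $p$, up to sign. Multiplying by $\Sigma^{-1}$ and normalizing gives $\pm\bar u+O_\prec(d^{-1/8})$. We list the results of all trials. ∎

### B.2 Proof of Lemma 3.3

*True neurons pass.* Use $f$, $\tilde u$ and $z$ from the proof of Lemma 3.2. Up to an error $o(\omega^{-2})$,
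$$\Theta(\bar u)=\big|\mathbb E[(f+\alpha v\sigma(z))e^{\mathrm i\nu z}]\big|,\qquad \nu=\omega/|\tilde u|.$$
By a union bound over a polynomially fine grid in $[\omega/2,2\omega]$, we may treat $\nu$ as fixed.

The Hermite coefficients of $e^{\mathrm i\nu z}$ below degree 100 are negligible. Those of $\sigma(z)e^{\mathrm i\nu z}$ are $O(\omega^{-2})$, by integrating by parts twice, and its mean is $-(1+o(1))/(\sqrt{2\pi}\,\nu^2)$. Apply Lemma 2.3 separately to degrees 1 to 99 and to the tail. This gives
$$\Theta(\bar u)=(1+o(1))\,\frac{\alpha|v|}{\sqrt{2\pi}\,\omega^2}.$$

*Other directions fail.* Suppose first that $j\ge2$. Condition on all the weights except those of layer $j-1$, and mark the quantities of that layer with a minus sign. Put
$$h=a^-+\alpha V^-\varphi(U^-b^-).$$
Then $b=\sqrt d\,h/|h|$ and $a=\sqrt d\,b^-/|h|$. We may replace $U^-,V^-$ by their unrounded versions, since this changes $\Theta$ by at most $\omega d^5\delta\le\omega^{-3}$.

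The function $\Theta$ is $\omega d^2$-Lipschitz. Take a $d^{-35}$-net of the directions in question, of size at most $d^{36d}$. It is enough to show that $\Theta(w)\le d^3\omega^{-3}$ on the net.

Fix $w$ in the net. By (2.2), $y$ is a combination of $O(d)$ scalar functions $Y\cdot(\sqrt d/|h|)^m$, with vector coefficients of norm at most $d$. Here $m\in\{0,1\}$, and $Y$ is either the constant 1, a coordinate of $b^-$, or $\sigma(u_i\cdot h)$.

In the first two cases, put $e=w$. In the third, let $e$ be the normalized component of $w$ orthogonal to $u_i$. In every case $w\cdot e\ge d^{-1/4}/2$. Write $h=h_\perp+se$ with $h_\perp\perp e$. Then
$$s=e\cdot a^-+\alpha\,q\cdot\varphi(U^-b^-),\qquad q=(V^-)^\top e\sim N(0,I/n).$$
Neither $h_\perp$ nor $Y$ depends on $q$.

Insert a smooth cutoff to $|s|\le d^{0.1}$, and a cutoff to $c\sqrt d\le|h_\perp|\le C\sqrt d$. By (b) and Section A.1, w.o.p. this has a negligible effect for all $e$ at once. We must then bound $\mathbb E[Y\Phi(s)]$, where $|Y|\le d$ and, for each $h_\perp$,
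$$\Phi(s)=\text{(cutoffs)}\cdot\Big(\frac{\sqrt d}{|h|}\Big)^m\exp\Big(\mathrm i\omega\sqrt d\,\frac{w\cdot h}{|h|}\Big).$$

The phase has derivative
$$\omega\frac{\sqrt d}{|h|}\Big(w\cdot e-\frac{(w\cdot h)s}{|h|^2}\Big)\ge c\,\omega d^{-1/4}.$$
Its higher derivatives are $O(\omega)$, and the derivatives of the amplitude are $O(1)$. Repeated integration by parts gives $|\hat\Phi(\xi)|\le\omega^{-10}$ for $|\xi|\le\omega/d$. For all $\xi$ we have $|\hat\Phi(\xi)|\le\|\Phi''\|_1/\xi^2\le\omega^2d/\xi^2$. By Fourier inversion, it remains to bound
$$J=\int_{|\xi|\ge\omega/d}\mathbb E\big[Y\hat\Phi(\xi)e^{\mathrm i\xi s}\big]\,d\xi.$$

We estimate the $2d$-th moment of $J$ over the weights $U^-,V^-$. Take independent copies $b^1,\dots,b^{2d}$ of $b^-$, and let
$$D=\sum_{t=1}^{2d}(-1)^t\sigma(U^-b^t).$$
Write the $2d$-th power of the modulus of the integrand as an expectation over $2d$ independent inputs. It depends on $q$ only through $e^{\mathrm i\xi\alpha q\cdot D}$, because the centering constants cancel. Integrate over $q$, and apply Minkowski's inequality in $\xi$. This gives
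$$\mathbb E_{U^-,V^-}|J|^{2d}\le\omega^{4d}\,\mathfrak p,\qquad \mathfrak p=\mathbb E_{U^-}\mathbb E\exp\Big(-\frac{\alpha^2\omega^2|D|^2}{2nd^2}\Big). \tag{B.5}$$

Call $b^t$ *isolated* if $|\langle b^t,b^{t'}\rangle|\le d^{3/4}$ for all $t'\ne t$. By (b), the quantity
$$p_0=\sup_{|x|^2=d}\Pr\big(|\langle b^-,x\rangle|>d^{3/4}\big)$$
is negligible. If fewer than $d$ of the copies are isolated, then the graph of pairs with inner product above $d^{3/4}$ in absolute value contains a forest with $\lceil d/2\rceil$ edges. This has probability at most $(4d^2p_0)^{\lceil d/2\rceil}\le d^{-200d}$.

Otherwise, apply Claim C.1 to each of the $n$ independent rows of $U^-$. It shows that $|D|\le d^{-4}$ has probability at most $d^{-n/9}$. When $|D|>d^{-4}$, the exponential in (B.5) is at most $e^{-d^8}$. Hence, if $k_0$ is a large enough absolute constant,
$$\mathfrak p\le d^{-200d}+d^{-n/9}+e^{-d^8}\le d^{-140d}.$$
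By Markov's inequality,
$$\Pr(|J|>\omega^{-3})\le\omega^{10d}\,\mathfrak p\le d^{-40d}.$$
A union bound over the net and over the $O(d)$ choices of $Y$ completes the case $j\ge2$.

If $j=1$, the input is Gaussian. Use the same decomposition with $h=h_1$, and with $h_0$ in place of $b^-$. Now $s$ is a standard normal that is independent of $(h_\perp,Y)$. The integrand of $J$ thus carries the factor $e^{-\xi^2/2}$, and $J$ is negligible. ∎

## C Toolbox

We use the following standard facts.

**(T1)** [Jan97] If $Z,Z'$ are standard normals with correlation $c$, then $\mathbb E_Z[H_m(Z)H_{m'}(Z')]=m!\,c^m1_{m=m'}$. A polynomial of degree $m$ in Gaussian variables, with values in a Euclidean space, satisfies $\|F\|_{L^p}\le(p-1)^{m/2}\|F\|_{L^2}$ for $p\ge2$. In particular, $|F|\prec\|F\|_{L^2}$ for fixed $m$.

**(T2)** [Tro12] Let $M$ be a centered Gaussian $D_1\times D_2$ matrix whose second moments $\mathbb EMM^\top$ and $\mathbb EM^\top M$ have norm at most $\nu$. Then $\Pr(\|M\|\ge t)\le(D_1+D_2)e^{-t^2/(2\nu)}$.

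**(T3)** [Ver18] For $D_1\ge D_2$, the singular values of a standard Gaussian $D_1\times D_2$ matrix lie within $\sqrt{D_2}+t$ of $\sqrt{D_1}$, except with probability $2e^{-ct^2}$. We also use the Bernstein and Hanson–Wright inequalities.

Finally, we prove the anti-concentration bound used in Section B.2.

**Claim C.1.** *Let $b^1,\dots,b^{2d}$ have norm $\sqrt d$, and suppose that at least $d$ of them are isolated. Let $F(u)=\sum_t(-1)^t\sigma(u\cdot b^t)$ and $u\sim N(0,I/d)$. For large $d$,*
$$\Pr(|F(u)|\le d^{-4})\le d^{-1/9}.$$

*Proof.* Let $\mathcal E=\{u:|\nabla F(u)|\le1\}$. We first show that $\mathcal E$ has small measure.

Suppose that two points are separated by at most $d^{1/4}/2$ of the hyperplanes $(b^t)^\perp$, and that one of these comes from an isolated vector. The difference of the two gradients has inner product at least $d/2$ in absolute value with that vector. So the two points cannot both lie in $\mathcal E$.

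Let $u'$ be an independent copy of $u$, and consider the curve $u\cos\vartheta+u'\sin\vartheta$. Each of its points has the law of $u$. The curve crosses the hyperplanes $4d$ times in all. Cut it into arcs at the crossings of the isolated hyperplanes. By the previous paragraph, at most $8d^{3/4}$ of these arcs meet $\mathcal E$.

Put $t_0=d^{-7/8}$. Consider the parameters $\vartheta$ that give a point of $\mathcal E$ and lie within $t_0$ of the next isolated crossing. They have total length at most $8d^{3/4}t_0=8d^{-1/8}$.

Next consider a fixed interval of length $t_0$. Each isolated hyperplane is crossed in it with probability $t_0/\pi$. Two of them are both crossed with probability at most $(1+O(d^{-1/4}))(t_0/\pi)^2$. Indeed, these events depend only on the directions of the planar Gaussian vectors $(u\cdot b^t,u'\cdot b^t)$, and the joint covariance of two such vectors is within $d^{-1/4}$ of the identity.

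By Chebyshev's inequality, the interval contains no isolated crossing with probability $O(1/(dt_0)+d^{-1/4})$. Averaging over $\vartheta$ gives
$$\Pr(u\in\mathcal E)=O(d^{-1/8}).$$

Outside $\mathcal E$, some partial derivative of $F$ has magnitude at least $d^{-1/2}$. On each line parallel to a coordinate axis, $F$ has at most $2d+1$ linear pieces, and the density of that coordinate is at most $\sqrt d$. Summing over the coordinates and the pieces gives
$$\Pr\big(|F(u)|\le d^{-4},\ u\notin\mathcal E\big)\le d\,(2d+1)\cdot2d^{-4}\sqrt d\cdot\sqrt d=O(1/d).$$
Adding the two bounds proves the claim. ∎
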